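\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{The Worst Log-Concave Noise for the\\ Mixed Entropy Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X$ be a real log-concave random variable, and let $Z$ be an independent discrete variable of finite entropy whose values are at least one unit apart. For each value of $h(X)$ we determine the supremum of the deficit in the inequality $h(X+Z)\le H(Z)+h(X)$. It is the entropy of the geometric law with ratio $\exp(-e^{1-h(X)})$, and the one-sided exponential is the only extremal noise. Equivalently, among log-concave variables of a given entropy, the exponential has the least entropy after reduction modulo one. The exponential remains extremal for R\'enyi entropies of every order $0<\alpha\le 3$. The threshold is exact: for each finite $\alpha>3$, uniform noise is the only extremizer along an unbounded sequence of entropies.
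\end{abstract}

\section{Introduction}
A discrete state read through continuous noise is a basic model in communication and in the physics of memory. Suppose that a symbol $Z$ is stored by placing a particle in one of several identical wells, and that thermal motion displaces the particle by an independent amount $X$. The observed position satisfies the mixed entropy inequality $h(X+Z)\le H(Z)+h(X)$, see \cite{WM}. Its deficit,
\[
 \delta(X,Z)=H(Z)+h(X)-h(X+Z),
\]
equals $H(Z\mid X+Z)$, the information about the symbol that an observation fails to reveal. A quadratic well gives Gaussian noise, and a general convex well gives log-concave noise.

Melbourne, Talukdar, Bhaban and Salapaka \cite{MTBS} studied the deficit for integer valued $Z$ and Gaussian $X$ of standard deviation $\sigma<1/2$. They showed that its largest value is $e^{-1/(8\sigma^2)}$ up to rational factors in $\sigma$, and proposed an extension to log-concave noise. With Madiman \cite{MTBMS}, they treated spherically symmetric log-concave noise in $\R^d$, bounding the deficit through the tail probabilities of the noise. An older method of Ozarow and Wyner \cite{OW} gives bounds through the variance. More recently, Kesal \cite[Lemma 5]{Kesal} estimated the entropy that a Gaussian loses on reduction modulo one, which is the worst-case deficit of that noise (Proposition \ref{prop:wrap} below). These estimates do not identify an extremal noise.

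The inequality itself measures the noise by a single number, $h(X)$. This suggests a question that does not appear to have been raised: \emph{among log-concave noises of the same entropy, which one can hide the most information about $Z$?} An answer gives the best reverse of the mixed entropy inequality whose error term depends on $h(X)$ alone.

\subsection{Contribution}
We answer this question on the real line at every noise level. If $X$ is log-concave, and $Z$ has finite entropy and values at least one unit apart, then
\begin{equation}\label{eq:intro}
 \delta(X,Z)\le \frac{\lambda}{e^\lambda-1}-\ln(1-e^{-\lambda}),\qquad \lambda=e^{1-h(X)}.
\end{equation}
The supremum over $Z$ equals the right side exactly when $X$ is a one-sided exponential. The worst well is thus a hard wall together with a constant force. No symmetry of $X$ is assumed, and the bound does not depend on the number of values of $Z$. We prove the corresponding result for R\'enyi entropies of order $0<\alpha\le3$. For each finite $\alpha>3$ we show that it fails, by finding the exact extremizer along an unbounded sequence of entropies.

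The problem reduces to one about the density of $X$ modulo one. The closest result on that density known to us is the bound on its oscillation by half the total variation of the density of $X$; see D\"umbgen and Leuenberger \cite{DL}. Our first lemma localizes this bound to each band of values of the density. The exponential law is already known to be extremal among log-concave laws for entropy at fixed variance \cite{MNR} and for fluctuations of the information content \cite{FMW}. A fact of the latter kind is one ingredient of our proof.

\subsection{Organization}
Section II fixes notation and identifies the worst $Z$ for a given noise. Section III proves the bound. Section IV settles the equality case and the threshold $\alpha=3$. Sections V and VI contain a summary and some remaining questions.

\section{Background}
Throughout, $\alpha\in(0,\infty)$ and $r=\alpha-1$.

\begin{defn}
For a discrete variable $Z$ with masses $p_z$ and a variable $X$ with density $f$, the R\'enyi entropies of order $\alpha\ne1$ are
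\[
 H_\alpha(Z)=-\frac1r\ln\sum_z p_z^\alpha,\qquad h_\alpha(X)=-\frac1r\ln\int f^\alpha .
\]
For $\alpha=1$ they are the Shannon entropies $H$ and $h$, in nats. We call $Z$ \emph{admissible} if it is real valued and independent of $X$, its distinct values differ by at least $1$, and $H_\alpha(Z)<\infty$. We then put
\[
 \delta_\alpha(X,Z)=H_\alpha(Z)+h_\alpha(X)-h_\alpha(X+Z).
\]
\end{defn}

From now on $X$ is log-concave. That is, $\ln f$ is finite and concave on an open interval $I$, and $f=0$ off $I$. Such a density is bounded and has exponentially decaying tails, so $h_\alpha(X)$ is finite. Write
\[
 M=\sup f,\qquad \bar X=X-\lfloor X\rfloor,\qquad \theta(x)=\sum_{k\in\Z}f(x+k).
\]
The function $\theta$ is bounded and periodic, and its restriction to $[0,1)$ is the density of $\bar X$. In particular, $\E\phi(X)=\int_0^1\phi\,\theta$ when $\phi$ has period one.

To treat all orders together we use the increasing function
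\[
 \psi(y)=\frac{y^r-1}{r},\qquad y>0,
\]
read as $\ln y$ when $r=0$. Then
\begin{equation}\label{eq:psi}
\begin{split}
 \E\psi(f(X))&=\psi\big(e^{-h_\alpha(X)}\big),\\
 \E\psi(\theta(X))&=\psi\big(e^{-h_\alpha(\bar X)}\big).
\end{split}
\end{equation}
Both expectations are finite, since $f\le\theta$ and $\theta$ is bounded.

We need one result on the dispersive order. Let $Q_Y$ denote the quantile function of $Y$, and write $Y\preceq Y'$ if $Q_{Y'}-Q_Y$ is nondecreasing on $(0,1)$. The theorem of Lewis and Thompson \cite{LT}, see also \cite[Section 3.B]{SS}, states that
\begin{equation}\label{eq:LT}
 Y\preceq Y'\quad\Longrightarrow\quad X+Y\preceq X+Y'
\end{equation}
whenever $X$ is log-concave and independent of $Y$ and $Y'$.

The next proposition removes $Z$ from the problem. For $\alpha=1$ and integer valued $Z$, its upper bound is \cite[Lemma II.4]{MTBS} in different notation.

\begin{prop}\label{prop:wrap}
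For log-concave $X$ and admissible $Z$,
\[
 0\le\delta_\alpha(X,Z)\le h_\alpha(X)-h_\alpha(\bar X).
\]
If $Z_N$ is uniform on $\{1,\dots,N\}$, then $\delta_\alpha(X,Z_N)$ tends to the right side as $N\to\infty$.
\end{prop}

\begin{proof}
The density $u(x)=\sum_z p_zf(x-z)$ of $X+Z$ satisfies $p_Zf(X)\le u(X+Z)\le M$. Hence $h_\alpha(X+Z)$ is finite and $\delta_\alpha\ge0$.

Suppose first that $Z$ is integer valued. Where $\theta(x)>0$, the ratio $u(x)/\theta(x)$ is the average of the numbers $p_k$ with weights $f(x-k)/\theta(x)$. For $\alpha>1$, Jensen's inequality gives
\[
 u(x)^\alpha\le\theta(x)^{r}\sum_k p_k^\alpha f(x-k),
\]
and for $\alpha<1$ it gives the reverse. For $\alpha=1$ it gives
\[
 u(x)\ln u(x)\le u(x)\ln\theta(x)+\sum_k f(x-k)\,p_k\ln p_k .
\]
Integrating and using the periodicity of $\theta$, we get in each case $h_\alpha(X+Z)\ge H_\alpha(Z)+h_\alpha(\bar X)$.

For general $Z$, label its values in increasing order by consecutive integers, and let $K$ be the label of $Z$. Then $H_\alpha(K)=H_\alpha(Z)$ and $K\preceq Z$. By \eqref{eq:LT}, the map $Q_{X+Z}(t)\mapsto Q_{X+K}(t)$ extends to a nondecreasing $1$-Lipschitz map $T$ such that $T(X+Z)$ has the law of $X+K$. If $v$ is the density of $X+K$, then $u=(v\circ T)\,T'\le v\circ T$ almost everywhere. Thus $h_\alpha(X+Z)\ge h_\alpha(X+K)$, and the integer case applies.

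Finally, for $Z=Z_N$,
\[
 \psi\big(Ne^{-h_\alpha(X+Z_N)}\big)=\frac1N\sum_{j=1}^N\E\,\psi\bigg(\sum_{k=j-N}^{j-1}f(X+k)\bigg).
\]
The inner sum lies between $f(X)$ and $\theta(X)$, and it tends to $\theta(X)$ as $j$ and $N-j$ tend to infinity. By dominated convergence the right side tends to $\E\psi(\theta(X))$. Now use \eqref{eq:psi}.
\end{proof}

Let $X_\lambda$ have density $\lambda e^{-\lambda x}$ on $(0,\infty)$, and let $\theta_\lambda$ be the periodization of this density. We have $h_\alpha(X_\lambda)=h_\alpha(X)$ precisely for
\begin{equation}\label{eq:lambda}
 \lambda=\alpha^{1/(\alpha-1)}e^{-h_\alpha(X)},
\end{equation}
where the constant is read as $e$ when $\alpha=1$. The integer and fractional parts of $X_\lambda$ are independent, and the former is geometric with ratio $e^{-\lambda}$. Therefore
\begin{equation}\label{eq:g}
 h_\alpha(X_\lambda)-h_\alpha(\bar X_\lambda)=g_\alpha(\lambda):=\frac1r\ln\frac{1-e^{-\alpha\lambda}}{(1-e^{-\lambda})^\alpha},
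\end{equation}
where $g_1(\lambda)$ is read as the bound in \eqref{eq:intro}.

\begin{rmk}
Some assumption on the shape of the noise is necessary. If $X$ is uniform on $\bigcup_{k=1}^N[k,k+1/N]$, then $h(X)=0$, while the deficit can be arbitrarily close to $\ln N$.

One might also try to prove \eqref{eq:intro} from $h(X)-h(\bar X)\le H(\lfloor X\rfloor)$, which is an equality for $X_\lambda$. This loses too much. If $X$ is uniform on any interval of length $3/2$, then $H(\lfloor X\rfloor)>0.63$, whereas $g_1(2e/3)<0.54$.
\end{rmk}

\section{Bounds in the Log-Concave Case}
By \eqref{eq:psi} and Proposition \ref{prop:wrap}, we must maximize $\E\psi(\theta(X))$ with $\E\psi(f(X))$ fixed. We do so by comparing the laws of the random variables $\theta(X)$ and $f(X)$. Let $a$ and $b$ be the essential infimum and essential supremum of $\theta$. The first lemma says that a band of values which $\theta$ crosses must carry a definite probability.

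\begin{lem}\label{lem:band}
We have $b-a\le M$. Moreover, if $a\le y<y+\ell\le b$ and $\ell<b-a$, then
\[
 P\big(y<\theta(X)<y+\ell\big)\ge P\big(f(X)<\ell\big).
\]
\end{lem}

\begin{proof}
Split $I$ at a mode into open intervals $I_-$ and $I_+$, one of which may be empty, so that $f$ is nondecreasing on $I_-$ and nonincreasing on $I_+$. Let $J$ be the limit of $f(x)$ as $x\downarrow\inf I$. The function $f$ is absolutely continuous, apart from an upward jump of size $J\ge0$ at the left end of $I$ and a possible downward jump at the right end. Its almost everywhere derivative $f'$ is integrable, and $\int_{I_-}f'=M-J$. It follows that $\theta$ is piecewise absolutely continuous, that $\theta'(x)=\sum_kf'(x+k)$ almost everywhere, and that the upward jumps of $\theta$ in one period total at most $J$.

Suppose $a\le y<y+\ell\le b$, and let $A=\{y<\theta<y+\ell\}$, a periodic set. The function $\min(\max(\theta,y),y+\ell)$ is periodic, with essential infimum $y$ and essential supremum $y+\ell$. Its upward variation over a period is therefore at least $\ell$. Its derivative is $\theta'1_A$ almost everywhere, so
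\begin{equation}\label{eq:climb}
 \ell\le J+\int_{A\cap[0,1)}(\theta')_+\le J+\int_{A\cap I_-}f'.
\end{equation}
If $a<b$, the choice $y=a$, $\ell=b-a$ gives $b-a\le M$.

Now let $\ell<b-a$, so that $\ell<M$, and put $B=\{x\in I_-:f(x)<\ell\}$. We claim that
\begin{equation}\label{eq:half}
 \int_{A\cap I_-}f\ge\int_Bf .
\end{equation}
If $\ell\le J$, then $B$ is empty. Otherwise $B=(\inf I,x_0)$ with $f(x_0)=\ell$, and $\int_Bf'=\ell-J$. The right derivative $c$ of $\ln f$ at $x_0$ is positive, because $f(x_0)<M$. By concavity, $f'\ge cf$ on $B$ and $f'\le cf$ on $I_-\setminus B$. Hence $(1_A-1_B)(cf-f')\ge0$ almost everywhere on $I_-$, and \eqref{eq:climb} gives
\[
 c\int_{I_-}(1_A-1_B)f\ge\int_{I_-}(1_A-1_B)f'\ge0 .
\]
This proves \eqref{eq:half}. Replacing $X$ by $-X$ gives the same inequality on $I_+$, and we add the two.
\end{proof}

Lemma \ref{lem:band} does not say where the range of $\theta$ is located. That information comes from the normalization $\E[1/\theta(X)]=1$, valid when $a>0$. We include it through a multiplier $\kappa>0$, and set
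\[
 \Phi_\kappa(y)=\psi(y)+\frac\kappa y,\qquad y>0.
\]
Since $\Phi_\kappa'(y)=(y^\alpha-\kappa)/y^2$, this function strictly decreases up to $\kappa^{1/\alpha}$ and strictly increases afterwards. We pair the two points at which it takes each value, a device suggested by the Korneichuk--Stechkin lemma of approximation theory \cite{Kor}. The next lemma is where the number $3$ enters.

\begin{lem}\label{lem:W}
There is a smooth, strictly increasing function $W_\kappa$ on $(0,\infty)$, with $W_\kappa(0+)=\min\Phi_\kappa$, such that $\{\Phi_\kappa<W_\kappa(\ell)\}$ is an open interval of length $\ell$ at whose endpoints $\Phi_\kappa=W_\kappa(\ell)$. Furthermore:
\begin{enumerate}
\item[(i)] if $\alpha\le3$, then $W_\kappa'/\psi'$ is strictly increasing on $(0,\infty)$;
\item[(ii)] if $\alpha>3$, then $W_\kappa'/\psi'$ is strictly decreasing on $(0,\ell_0\kappa^{1/\alpha})$, where $\ell_0>0$ depends only on $\alpha$.
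\end{enumerate}
\end{lem}

\begin{proof}
Write a pair of positive numbers as $\rho e^{\pm s}$ with $\rho,s>0$. Put $S(s)=\sinh(rs)/r$, read as $s$ when $r=0$. The equation $\Phi_\kappa(\rho e^{s})=\Phi_\kappa(\rho e^{-s})$ is equivalent to $\rho^\alpha=\kappa\sinh s/S(s)$. The distance $\ell(s)=2\rho\sinh s$ between the two points then satisfies
\begin{equation}\label{eq:ell}
 \ell^\alpha=2^\alpha\kappa\,\frac{\sinh^{\alpha+1}s}{S(s)} .
\end{equation}
With $p=\coth s$ and $q=S'/S$, we obtain
\[
 \frac{\ell'}{\ell}=\frac{(\alpha+1)p-q}{\alpha}.
\]
On $(0,\infty)$ the function $x\coth x$ increases and $\coth x$ decreases. Hence $q\le\max(1,|r|)\,p$, and $\ell'/\ell$ is at least a positive constant times $\coth s$. So $s\mapsto\ell(s)$ is an increasing diffeomorphism of $(0,\infty)$. Define $W_\kappa(\ell(s))=\Phi_\kappa(\rho e^{\pm s})$. The properties in the first sentence of the lemma follow from the shape of $\Phi_\kappa$.

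Let $r\neq0$. Averaging the two values $\Phi_\kappa(\rho e^{\pm s})$, and using $\kappa/\rho=\rho^rS/\sinh s$, we find
\[
 W_\kappa(\ell)=\frac{\ell^rN-1}{r},\qquad N(s)=\frac{\sinh(\alpha s)}{2^r\sinh^\alpha s}.
\]
By \eqref{eq:ell},
\[
 N'=-\frac{\alpha\sinh(rs)}{2^r\sinh^{\alpha+1}s}=-\frac{2\alpha r\kappa}{\ell^\alpha}.
\]
Differentiating $W_\kappa(\ell(s))$ and dividing by $\ell^{r-1}\ell'$ gives
\[
 \frac{W_\kappa'(\ell)}{\psi'(\ell)}=N-\frac{2\alpha\kappa}{\ell^r\ell'} .
\]
This also holds for $r=0$, with $N=1$, since $\ell(s)$ and $W_\kappa(\ell(s))$ are jointly smooth in $r$ and $s$. On differentiating once more, $N'$ cancels and we are left with
\begin{equation}\label{eq:sign}
 \frac{d}{ds}\,\frac{W_\kappa'(\ell)}{\psi'(\ell)}=\frac{2\alpha\kappa}{\ell^r(\ell')^2}\,\ell''.
\end{equation}
Finally, $p'=1-p^2$ and $q'=r^2-q^2$. Hence
\begin{align*}
 \alpha^2\frac{\ell''}{\ell}&=\big((\alpha+1)p-q\big)^2\\
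 &\quad+\alpha(\alpha+1)(1-p^2)-\alpha(r^2-q^2)\\
 &=(\alpha+1)(p-q)^2+\alpha^2(3-\alpha).
\end{align*}
This is positive for $\alpha<3$. It is also positive for $\alpha=3$, where $q-p=\tanh s$. With \eqref{eq:sign}, this proves (i). Since $p-q\to0$ as $s\to0$, for $\alpha>3$ the expression is negative on an interval $(0,s_0)$ depending only on $\alpha$. By \eqref{eq:ell}, $\ell(s_0)$ has the form $\ell_0\kappa^{1/\alpha}$, which proves (ii).
\end{proof}

The two lemmas combine as follows, for every order $\alpha$.

\begin{lem}\label{lem:combine}
If $0<a<b$, there is $\kappa$ with $a<\kappa^{1/\alpha}<b$ and
\[
 \E\psi(\theta(X))+\kappa\le\E\,W_\kappa\big(\min(f(X),b-a)\big).
\]
\end{lem}

\begin{proof}
Take $\kappa=(\psi(b)-\psi(a))/(a^{-1}-b^{-1})$. Then $\Phi_\kappa(a)=\Phi_\kappa(b)=W_\kappa(b-a)$, and the minimum point $\kappa^{1/\alpha}$ lies in $(a,b)$. In particular, $\Phi_\kappa(\theta(X))\le W_\kappa(b-a)$ almost surely. For $0<\ell<b-a$, the set $\{\Phi_\kappa<W_\kappa(\ell)\}$ is a subinterval of $(a,b)$ of length $\ell$. By Lemma \ref{lem:band},
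\[
 P\big(\Phi_\kappa(\theta(X))<W_\kappa(\ell)\big)\ge P\big(f(X)<\ell\big).
\]
Thus $\Phi_\kappa(\theta(X))$ is stochastically smaller than $W_\kappa(\min(f(X),b-a))$. Take expectations and use $\E[1/\theta(X)]=1$.
\end{proof}

The remaining step concerns $f(X)$ alone. It is a version of the extremality of the exponential law for the information content \cite{FMW}, and we prove it by the crossing argument of Karlin and Novikoff \cite{KN}. Let $U$ be uniform on $(0,1)$.

\begin{lem}\label{lem:cross}
Let $\lambda$ be given by \eqref{eq:lambda}. Then $M\le\lambda$. Suppose that $W\in C^1(0,\infty)$ is increasing and bounded near $0$, and that $W'/\psi'$ is strictly increasing. Then
\[
 \E\,W(f(X))\le\E\,W(\lambda U),
\]
with equality only if $f(X)$ and $\lambda U$ have the same law.
\end{lem}

\begin{proof}
For $v>-\ln M$, let $w(v)$ be the length of the interval $\{f>e^{-v}\}$. Log-concavity makes $w$ concave. For $0<y<M$,
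\begin{equation}\label{eq:F}
\begin{split}
 F(y):=P(f(X)\le y)&=\int_{-\ln y}^\infty e^{-v}w'(v)\,dv\\
 &=\int_0^yw'(-\ln t)\,dt.
\end{split}
\end{equation}
So $F(y)/y$ is nondecreasing on $(0,M)$, while $F=1$ on $[M,\infty)$. Put $G(y)=F(y)-\min(y/\lambda,1)$. It follows that if $G$ is positive at a point, it is nonnegative from there on. Also, $G$ is right continuous, is $O(y)$ near $0$, and vanishes for large $y$. By the choice of $\lambda$,
\begin{equation}\label{eq:mean}
 \int_0^\infty\psi'G=\E\psi(\lambda U)-\E\psi(f(X))=0 .
\end{equation}
If $M>\lambda$, then $G<0$ on $[\lambda,M)$ and $G$ is nowhere positive, contradicting \eqref{eq:mean}. Hence $M\le\lambda$.

If $G\equiv0$, the two laws agree. Otherwise, by \eqref{eq:mean}, there is $y_0>0$ with $G\le0$ on $(0,y_0)$ and $G\ge0$ on $(y_0,\infty)$. With $c=W'(y_0)/\psi'(y_0)$ we then have
\[
 \E\,W(\lambda U)-\E\,W(f(X))=\int_0^\infty(W'-c\psi')\,G>0. \qedhere
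\]
\end{proof}

\begin{thm}\label{thm:main}
Let $0<\alpha\le3$, let $X$ be a real log-concave variable, and let $\lambda$ be given by \eqref{eq:lambda}. Then
\begin{equation}\label{eq:main}
 h_\alpha(\bar X)\ge h_\alpha(\bar X_\lambda).
\end{equation}
Consequently, every admissible $Z$ satisfies
\[
 0\le H_\alpha(Z)+h_\alpha(X)-h_\alpha(X+Z)\le g_\alpha(\lambda).
\]
\end{thm}

\begin{proof}
If $I$ has length at most $1$, then $h_\alpha(\bar X)=h_\alpha(X)$, and \eqref{eq:main} is strict by \eqref{eq:g}. If $I$ is longer, it contains a compact interval of length $1$, so $a>0$. If then $a=b$, we have $h_\alpha(\bar X)=0$, and \eqref{eq:main} is again strict because $\bar X_\lambda$ is not uniform.

Assume therefore that $0<a<b$, and take $\kappa$ from Lemma \ref{lem:combine}. On $(0,1)$ we have $\theta_\lambda(x)=\lambda e^{-\lambda x}/(1-e^{-\lambda})$. Since $\theta_\lambda'=-\lambda\theta_\lambda$ there, the variable $Y=\theta_\lambda(X_\lambda)$ is uniform on an interval of length $\lambda$. Hence, for all $\ell>0$,
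\[
 P\big(\Phi_\kappa(Y)<W_\kappa(\ell)\big)\le\min(\ell/\lambda,1)=P(\lambda U<\ell).
\]
So $\Phi_\kappa(Y)$ is stochastically larger than $W_\kappa(\lambda U)$. Combining this with Lemmas \ref{lem:W}(i), \ref{lem:combine} and \ref{lem:cross}, we get
\begin{align}
 \E\psi(\theta(X))+\kappa&\le\E\,W_\kappa\big(\min(f(X),b-a)\big)\nonumber\\
 &\le\E\,W_\kappa(f(X))\label{eq:step2}\\
 &\le\E\,W_\kappa(\lambda U)\label{eq:step3}\\
 &\le\E\,\Phi_\kappa(Y)=\E\psi(\theta_\lambda(X_\lambda))+\kappa.\nonumber
\end{align}
By \eqref{eq:psi}, this is \eqref{eq:main}. The second assertion follows from Proposition \ref{prop:wrap} and \eqref{eq:g}.
\end{proof}

We record two consequences for Shannon entropy.

\begin{cor}\label{cor}
Let $X$ be a real log-concave variable with variance $\sigma^2$, and let $Z$ be admissible. The relative entropy of $\bar X$ from the uniform law satisfies
\[
 D(\bar X\,\|\,U)\le\frac{e^2}{24}\,e^{-2h(X)},
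\]
and the deficit satisfies
\[
 \delta(X,Z)\le g_1\bigg(\frac1\sigma\sqrt{\frac{e}{2\pi}}\bigg).
\]
The constants $e^2/24$ and $\sqrt{e/2\pi}$ are the best for which these statements hold for all such $X$ and $Z$.
\end{cor}

\begin{proof}
By Theorem \ref{thm:main}, $D(\bar X\|U)=-h(\bar X)$ is at most $g_1(\lambda)-1+\ln\lambda$, with equality for $X_\lambda$. This function of $\lambda$ tends to $0$ as $\lambda\to0$, and its derivative is
\[
 \frac1\lambda-\frac{\lambda}{4\sinh^2(\lambda/2)}\le\frac{\lambda}{12}.
\]
Here we used $x^{-2}-\sinh^{-2}x\le1/3$, which follows by differentiating $\coth x-1/x=\sum_{k\ge1}2x/(x^2+\pi^2k^2)$. Integration gives the bound $\lambda^2/24$, and this is asymptotically exact as $\lambda\to0$.

The second bound holds because $g_1$ is decreasing and $h(X)\le\frac12\ln(2\pi e\sigma^2)$. For Gaussian $X$, Proposition \ref{prop:wrap} gives $\sup_Z\delta(X,Z)\ge\frac12\ln(2\pi e\sigma^2)$. Since $g_1(c/\sigma)=1+\ln(\sigma/c)+o(1)$ as $\sigma\to\infty$, no $c>\sqrt{e/2\pi}$ is possible.
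\end{proof}

\section{Sharpness of Bounds}
By Proposition \ref{prop:wrap} and \eqref{eq:g}, $\delta_\alpha(X_\lambda,Z_N)\to g_\alpha(\lambda)$. So Theorem \ref{thm:main} cannot be improved at any value of the entropy. We next show that no other noise is extremal.

\begin{prop}\label{prop:equality}
Under the assumptions of Theorem \ref{thm:main}, the supremum of $\delta_\alpha(X,Z)$ over admissible $Z$ equals $g_\alpha(\lambda)$ if and only if $X$ has the law of $m+X_\lambda$ or $m-X_\lambda$ for some $m\in\R$.
\end{prop}

\begin{proof}
By Proposition \ref{prop:wrap}, the question is when \eqref{eq:main} is an equality. Translations and reflections of $X$ preserve $h_\alpha(\bar X)$, which gives one direction.

Conversely, equality forces $0<a<b$, and equality in both \eqref{eq:step2} and \eqref{eq:step3}. By Lemma \ref{lem:cross}, $f(X)$ is uniform on $(0,\lambda)$. Thus $M=\lambda$, the set $\{f=M\}$ is null, and $w$ is affine by \eqref{eq:F}. Write $\{f>e^{-v}\}=(x_-(v),x_+(v))$. The functions $x_+$ and $-x_-$ are concave with affine sum $w$, so both are affine. After a translation we therefore have
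\[
 f(x)=\begin{cases}\lambda e^{-x/\beta_+},&x>0,\\ \lambda e^{x/\beta_-},&x<0,\end{cases}
\]
where $\beta_\pm\ge0$, and a branch with $\beta_\pm=0$ is absent. If both parameters are positive, then on $[0,1]$
\[
 \theta(x)=\frac{\lambda e^{-x/\beta_+}}{1-e^{-1/\beta_+}}+\frac{\lambda e^{-(1-x)/\beta_-}}{1-e^{-1/\beta_-}}.
\]
The first term is strictly decreasing, the second is strictly increasing, and each is continuous with oscillation $\lambda$. Hence $b-a<\lambda$, which makes \eqref{eq:step2} strict. So one branch is absent.
\end{proof}

For $\alpha>3$, the convexity in Lemma \ref{lem:W} turns into concavity near the origin. The same method then selects a different noise.

\begin{thm}\label{thm:uniform}
Let $3<\alpha<\infty$. For every sufficiently large integer $n$ there is $L_n\in(n,n+1)$ with the following property. Among real log-concave $X$ with $h_\alpha(X)=\ln L_n$, the supremum of $\delta_\alpha(X,Z)$ over admissible $Z$ is largest exactly when $X$ is uniform on an interval of length $L_n$. In particular, the conclusion of Theorem \ref{thm:main} fails for this $\alpha$.
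\end{thm}

\begin{proof}
For $0<\varepsilon<1$ and $0\le t\le1$, let $\eta_t$ be the density on $[0,1)$ equal to $1+(1-t)\varepsilon$ on $[0,t)$ and to $1-t\varepsilon$ elsewhere. A Taylor expansion gives
\[
 R_\varepsilon(t):=\int_0^1\eta_t\,\psi(\eta_t)=\frac\alpha2\,\varepsilon^2t(1-t)+O(\varepsilon^3),
\]
where the error estimate holds in $C^2[0,1]$. Also $R_\varepsilon(0)=R_\varepsilon(1)=0$. For small $\varepsilon$, therefore, $R_\varepsilon$ is strictly concave and has a positive maximum at a unique point $t(\varepsilon)\in(0,1)$. This point depends continuously on $\varepsilon$. By the intermediate value theorem, for large $n$ there is $L_n\in(n,n+1)$ with $L_n-n=t(1/L_n)$.

Fix $\varepsilon=1/L_n$. If $X$ is uniform on $(0,L_n)$, then $\bar X$ has density $\eta_{t(\varepsilon)}$, so $\E\psi(\theta(X))=\max R_\varepsilon$. By \eqref{eq:psi} and Proposition \ref{prop:wrap}, it remains to prove
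\begin{equation}\label{eq:goal}
 \E\psi(\theta(X))<\max R_\varepsilon
\end{equation}
for every nonuniform log-concave $X$ with $h_\alpha(X)=\ln L_n$.

If $a=b$, the left side is $0$. Suppose $a<b$. By Lemmas \ref{lem:band} and \ref{lem:cross}, $b-a\le M\le\alpha^{1/r}\varepsilon$. Since $b\ge1$, for all $n$ beyond a threshold depending only on $\alpha$ we have $a\ge1/2$ and $M<\ell_0/2$. The multiplier in Lemma \ref{lem:combine} then satisfies $M<\ell_0\kappa^{1/\alpha}$. By Lemma \ref{lem:W}(ii), $W_\kappa\circ\psi^{-1}$ is strictly concave on $\psi((0,M])$. The variable $\psi(f(X))$ is nonconstant and has mean $\psi(\varepsilon)$, so Jensen's inequality gives
\[
 \E\psi(\theta(X))+\kappa\le\E\,W_\kappa(f(X))<W_\kappa(\varepsilon).
\]
Consider the interval $\{\Phi_\kappa<W_\kappa(\varepsilon)\}$, of length $\varepsilon$. If it does not contain $1$, then $W_\kappa(\varepsilon)\le\Phi_\kappa(1)=\kappa$. If it contains $1$, its endpoints are the two values of some $\eta_t$, and
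\[
 W_\kappa(\varepsilon)=\int_0^1\eta_t\,\Phi_\kappa(\eta_t)=R_\varepsilon(t)+\kappa .
\]
In either case \eqref{eq:goal} follows.
\end{proof}

\section{Conclusion}
For log-concave noise on the line and unit separated inputs, the worst-case deficit at a given noise entropy is the entropy of an explicit geometric law. Only one-sided exponential noise is extremal. This holds for Shannon entropy and for all R\'enyi orders $0<\alpha\le3$, and it fails for every larger finite order. The bound is optimal for the whole class, so a particular noise may do much better. Weak Gaussian noise, for which \cite{MTBS} gives faster decay, is an example.

\section{Future Work}
For $\alpha>3$, Theorem \ref{thm:uniform} finds the extremal noise only along a sequence of entropies, and we have not determined it at the other values. Since the exponential is asymmetric, one may also ask for the worst \emph{symmetric} log-concave noise of a given entropy. In $\R^d$, the entropy alone cannot control the deficit, as a long thin noise shows. An analogue of Theorem \ref{thm:main} there would need a further normalization, such as isotropy.

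\end{document}
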